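\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{interm}[theorem]{Intermediate result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Optimal nonintrusive approximation of limits of matrix power algorithms -- sharp worst-case snapshot counts for inverses and log-determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate the inverse and the log-determinant of a matrix depending affinely on $d$ coefficients by linear combinations of snapshots, with nodes and weights independent of the matrices. We assume that a preconditioned iteration matrix has norm at most $1-\delta$, with $0<\delta\le1/2$, and we do not assume symmetry. Bounds based on the Neumann series call for about $(\delta^{-1}\log(1/\eps))^d$ snapshots to reach a normalized accuracy $\eps$. When the coefficients range over a convex body and $\eps$ is below a threshold depending on $d$, we prove that the optimal worst-case number is $J\log^d(1/\eps)$, up to factors depending only on $d$. Here $J$ is a volume defined through covariance matrices. It is of order $\delta^{-d/2}$ for a box. Its largest order, attained by the ball, is $\delta^{-1}\log(1/\delta)$ for $d=2$ and $\delta^{1-d}$ for $d\ge3$. For every compact coefficient set of positive measure, we also express the exact constant in the exponent of the optimal error by a pluripotential capacity, with and without symmetry.
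\end{abstract}

\section{Introduction}

Design studies and statistical calibration often require a large linear system to be solved, or its determinant to be evaluated, for many values of a parameter. A reduced model replaces most of these computations by cheap ones, using a few exact evaluations called snapshots. Each snapshot is expensive, so one wants to know how many are needed.

Intrusive methods, such as the reduced basis method or the interpolation of inverses in~\cite{ZN}, use the matrices themselves. With $d$ affine coefficients, the solutions can be approximated in $N$-dimensional spaces with an error of order $\exp(-cN^{1/d})$. This follows from local Taylor expansions~\cite{OR} or from the Neumann series~\cite{BC}, and related low-rank bounds are given in~\cite{KT}. For symmetric positive definite (SPD) problems, the effect of poor conditioning can be reduced by Chebyshev expansions~\cite{HMAS} or by graded samplings and partitions~\cite{MPT,CDDS}. Nonintrusive methods use only values of the quantity of interest; see~\cite{AS} for the logarithm of the determinant (log-det) with one parameter.

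Our starting point is the nonintrusive method of Casenave, Akkari, Charles and Rey~\cite{CACR}. They apply the Empirical Interpolation Method (EIM)~\cite{EIM} to the monomials of degree at most $m$ in the coefficients, which selects up to $\binom{m+d}{d}$ snapshots. They assume that $\|I-\Psi^{-1}A_\mu\|_2\le\rho<1$ for a fixed preconditioner $\Psi$. Their Corollary~9 then bounds the root mean square error on $A_\mu^{-1}$ by a multiple of $\rho^m$, with a factor polynomial in $m$ and a factor depending on the nodes. It gives a similar bound for the log-det of SPD matrices. The argument of~\cite[Section~3]{BC} leads to the same rate $\rho^m$, and the recent stabilized EIM~\cite{LWZ} keeps the effect of the nodes polynomial. With $\delta=1-\rho$, this rate amounts to about $(\delta^{-1}\log(1/\eps))^d$ snapshots for an accuracy $\eps$. We know of no better bound under this assumption alone.

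In this work, we determine the best possible worst-case performance under that assumption, in the uniform norm. For $\rho\ge1/2$, a convex set of coefficients and $\eps$ below a threshold depending on $d$, the optimal number of snapshots is of order $J\log^d(1/\eps)$, where $J$ is a volume attached to the set. The factor $\delta^{-d}$ becomes $\delta^{-d/2}$ on a box, although Chebyshev acceleration is not available for general contractions. It can be lowered on every compact set, but only to $\delta^{1-d}$ on a ball of dimension $d\ge3$. For compact sets of positive measure, we also find the best constant $c$ in $\exp(-cN^{1/d})$, both for general and for SPD families. This last result relies on the solution by Zakharyuta and Nivoche of Kolmogorov's problem on widths~\cite{Niv,BN}.

Section~\ref{sec:powers} constructs a formula that approximates all the powers of a parametrized matrix at once. Section~\ref{sec:algo} applies it to the inverse and the log-det. The upper and lower bounds are stated and proved in Section~\ref{sec:conv}, and they are evaluated on examples in Section~\ref{sec:ex}.

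\section{Local approximation of powers of parametrized matrices}
\label{sec:powers}

Let $\mathcal P$ be a compact parameter set, let $\alpha:\mathcal P\to\R^d$ be continuous, and consider
\[
A_\mu=A_0+\sum_{l=1}^d\alpha_l(\mu)A_l\in\R^{\mathcal N\times\mathcal N}.
\]
This is the decomposition of~\cite{CACR} with one coefficient equal to $1$, and $A_0=0$ is allowed. We write $A(x)$ for $A_\mu$, where $x=\alpha(\mu)$. Let $K=\alpha(\mathcal P)$ and let $H$ be its convex hull. Lowering $d$ if necessary, we assume that $H$ has nonempty interior. A family $A$, together with an invertible matrix $\Psi\in\R^{\mathcal N\times\mathcal N}$, is \emph{admissible} if
\begin{equation}\label{eq:hyp}
\sup_{x\in K}\|B(x)\|_2\le\rho=1-\delta,\qquad B(x):=I-\Psi^{-1}A(x).
\end{equation}
Unless stated otherwise, $1/2\le\rho<1$, and $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We set $Q_{m,d}=\binom{m+d}{d}$ and $\|f\|_K=\sup_K|f|$.

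A \emph{formula of size $N$} consists of nodes $x_1,\dots,x_N\in K$ and arbitrary weights $\lambda_l:K\to\R$. They may depend on $K$ and $\rho$, but not on the matrices. We identify a formula with its remainder
\[
R[f](x)=f(x)-\sum_{l=1}^N\lambda_l(x)f(x_l).
\]

Our nodes are distributed according to the following metric. Let $\Omega=H+\delta(H-H)$, a convex body containing $H$ in its interior. For an interior point $a$ of $\Omega$, consider the covariance matrices of all random vectors with values in $\Omega$ and mean $a$. They form a compact convex set containing a positive definite matrix. Let $\Sigma_a$ be its element of largest determinant, which is unique because $\log\det$ is strictly concave. Mixing two laws and using Minkowski's determinant inequality shows that $(\det\Sigma_a)^{1/d}$ is concave in $a$, hence continuous. Define
\begin{equation}\label{eq:J}
|v|_a=\left(\frac{v^*\Sigma_a^{-1}v}{\delta}\right)^{1/2}\quad(v\in\C^d),\qquad
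\sigma(dx)=\frac{dx}{\sqrt{\det(\delta\Sigma_x)}},\qquad J=\sigma(H).
\end{equation}
The volume $J$ depends only on $H$ and $\delta$, and it is invariant under affine changes of coordinates.

For example, let $K=[-1,1]^d$. A coordinate with mean $a_j$ has variance at most $(1+2\delta)^2-a_j^2$. By Hadamard's inequality, independent coordinates with values $\pm(1+2\delta)$ are optimal. Hence $\Sigma_a$ is diagonal with these variances as entries, and $J=\delta^{-d/2}\big(2\arcsin\frac1{1+2\delta}\big)^d$.

\begin{lemma}\label{lem:ext}
Assume~\eqref{eq:hyp}. If $a\in H$, $z\in\C^d$ and $|z-a|_a\le1/4$, then $\|B(z)\|_2\le1-\delta/2$.
\end{lemma}

\begin{proof}
Let $u,u'$ be complex unit vectors and $b=u^*Bu'$. This affine function satisfies $|b|\le\rho$ on $H$, hence $|b|\le\rho(1+2\delta)\le1+\delta$ on $\Omega$. Put $s=1-|b(a)|\ge\delta$, and let $X\in\Omega$ have mean $a$ and covariance $\Sigma_a$. Then
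\[
\|\Sigma_a^{1/2}\nabla b\|_2^2=\E|b(X)|^2-|b(a)|^2\le(1+\delta)^2-(1-s)^2\le4s.
\]
By the Cauchy--Schwarz inequality, $|b(z)-b(a)|\le2\sqrt{s\delta}\,|z-a|_a\le s/2$. Thus $|b(z)|\le1-s/2\le1-\delta/2$.
\end{proof}

Well inside $H$, the contraction property therefore extends to a complex distance of order $\sqrt\delta$, where the triangle inequality gives only $\delta$. We combine this with the classical construction of Fekete points.

\begin{lemma}\label{lem:fek}
Let $\mathcal V$ be an $n$-dimensional space of bounded real or complex functions on a set. There are points $x_1,\dots,x_n$ of the set and a Lagrange basis $\lambda_1,\dots,\lambda_n$ of $\mathcal V$ for these points such that $|\lambda_l|\le2$. Consequently, in the uniform norm,
\[
\Big\|f-\sum_l f(x_l)\lambda_l\Big\|\le(1+2n)\dist(f,\mathcal V).
\]
\end{lemma}

\begin{proof}
Take a basis $(\varphi_i)$ and points at which $|\det(\varphi_i(x_j))|$ is at least half of its supremum. Cramer's rule gives $|\lambda_l|\le2$. Interpolation is then a projection onto $\mathcal V$ of norm at most $2n$.
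\end{proof}

Such points can be computed from those of the EIM by successive exchanges, see~\cite{LWZ}. Call $Z\subset H$ \emph{$t$-separated} if $|a'-a|_a\ge t$ for every ordered pair of distinct points $a,a'\in Z$.

\medskip
\noindent\textbf{Algorithm 1 (offline stage, degree $m$).}
\begin{enumerate}
\item Choose a maximal $t_0$-separated set $Z\subset H$, where $t_0=1/(10\sqrt d)$.
\item Partition $K$ into cells $K_a$, $a\in Z$, such that $|x-a|_a\le1/8$ for $x\in K_a$.
\item On each nonempty cell, apply Lemma~\ref{lem:fek} to the restrictions of the real polynomials of degree at most $m$.
\item Collect all the nodes, and extend each weight by zero outside its cell.
\end{enumerate}

We check in Section~\ref{sec:proofs} that $Z$ is finite and that Step~2 is possible. Splitting the parameter set is a standard device~\cite{ES,OR,CDDS}. The gain here comes from the shape of the cells.

Let $f$ be holomorphic near $\{z\in\C^d:|z-a|_a\le1/4\}$. Suppose that the homogeneous terms of degree $k\ge1$ of its Taylor series at $a$ are bounded by $M$ on this set. They are then bounded by $M2^{-k}$ on $K_a$, so Lemma~\ref{lem:fek} gives
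\begin{equation}\label{eq:local}
\sup_{K_a}|R[f]|\le M\theta_m,\qquad\theta_m:=(1+2Q_{m,d})2^{-m}.
\end{equation}
By Cauchy's inequalities, one may take $M=\sup|f|$. Applying this to $f=u^*B^pu'$ and using Lemma~\ref{lem:ext}, we obtain
\begin{equation}\label{eq:powers}
\Big\|B(x)^p-\sum_l\lambda_l(x)B(x_l)^p\Big\|_2\le\theta_m(1-\delta/2)^p,\qquad x\in K,\quad p\ge0.
\end{equation}
The exponent $p$ is not limited by the degree $m$.

\section{Limits of power algorithms}
\label{sec:algo}

\subsection{Inverse matrices and linear systems}

Since $A^{-1}=\sum_{p\ge0}B^p\Psi^{-1}$, summing~\eqref{eq:powers} gives
\begin{equation}\label{eq:inv}
\Big\|A(x)^{-1}-\sum_l\lambda_l(x)A(x_l)^{-1}\Big\|_2\le2\theta_m\frac{\|\Psi^{-1}\|_2}{\delta},\qquad x\in K.
\end{equation}
Here $\|\Psi^{-1}\|_2/\delta$ is the bound on $\|A(x)^{-1}\|_2$ provided by~\eqref{eq:hyp}. Multiplying by a fixed vector $y$ gives the corresponding estimate for the solutions $A(x)^{-1}y$.

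\subsection{Log-determinants}

Let $g(z)=-\mathcal N^{-1}\sum_{p\ge1}\tr(B(z)^p)/p$, so that $\log|\det A|=\log|\det\Psi|+\mathcal Ng$ on $K$. On the ellipsoids of Lemma~\ref{lem:ext}, $g$ is the mean of the principal logarithms of the eigenvalues of $I-B$. These eigenvalues have positive real part, so $|\im g|\le\pi/2$. The homogeneous term of degree $k\ge1$ of $g$ at $a$, evaluated at a vector $v$ with $|v|_a\le1/4$, equals
\[
\frac i\pi\int_0^{2\pi}e^{-ikt}\,\im g(a+e^{it}v)\,dt.
\]
Its modulus is at most $\pi$. As the formula reproduces constants, \eqref{eq:local} yields
\begin{equation}\label{eq:det}
\Big|\log|\det A(x)|-\sum_l\lambda_l(x)\log|\det A(x_l)|\Big|\le\pi\mathcal N\theta_m,\qquad x\in K.
\end{equation}

\begin{remark}[Nonintrusivity]
Algorithm~1 uses only $K$ and the bound $\rho$. It needs neither $\Psi$ nor the matrices $A_l$. Once the cell of $x$ is located, the online stage combines at most $Q_{m,d}$ snapshots, whatever the value of $\delta$.
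\end{remark}

\section{Optimal convergence of the approximation}
\label{sec:conv}

We define the worst-case errors in Section~\ref{sec:setting}, state the results in Section~\ref{sec:main}, prove them in Section~\ref{sec:proofs} and discuss their scope in Section~\ref{sec:comments}.

\subsection{Setting}
\label{sec:setting}

The normalized errors of a formula are
\[
E^{\rm inv}(R)=\sup\frac{\delta\,\|R[A^{-1}](x)\|_2}{\|\Psi^{-1}\|_2},\qquad
E^{\rm det}(R)=\sup\frac{\big|R[\log|\det A|](x)\big|}{\mathcal N}.
\]
The suprema run over $x\in K$ and over the admissible families of all sizes. Below, $E$ stands for either error. We denote by $E_N$ the infimum of $E(R)$ over formulas of size at most $N$, and by $N(\eps)$ the smallest size of a formula with $E(R)\le\eps$.

We call this the \emph{general case}. In the \emph{SPD case}, which appears only in Proposition~\ref{prop:exact}, the suprema are restricted to symmetric $A(x)$ and to positive multiples $\Psi$ of the identity. This describes the symmetric families with spectra in $[\rho_0,\rho_M]\subset(0,\infty)$, with $\rho=(\rho_M-\rho_0)/(\rho_M+\rho_0)$.

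Let $\mathcal B$ be the set of affine functions $b:\C^d\to\C$ with $\|b\|_K\le\rho$. In the SPD case, their coefficients are required to be real. Define the open set
\[
D=\{z\in\C^d:\ b(z)\ne1\text{ for all }b\in\mathcal B\}.
\]
The Bedford--Taylor capacity of $K$ in an open set $G\supset K$ is
\[
\capa(K,G)=\sup\Big\{\int_K(dd^cu)^d:\ u:G\to[-1,0]\text{ plurisubharmonic}\Big\},\qquad dd^c=2i\partial\bar\partial.
\]

\subsection{Main results}
\label{sec:main}

The first result is uniform in $K$, $\rho$ and $\eps$.

\begin{proposition}\label{prop:main}
Let $1/2\le\rho<1$. The following statements hold for the inverse and for the log-det, with constants depending only on $d$.
\begin{itemize}
\item[(i)] For every compact $K$ and $0<\eps\le1/2$, Algorithm~1 reaches the error $\eps$ with at most $CJ\log^d(1/\eps)$ snapshots.
\item[(ii)] If $K$ is convex and $0<\eps\le c$, then
\[
cJ\log^d(1/\eps)\le N(\eps)\le CJ\log^d(1/\eps).
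\]
\end{itemize}
\end{proposition}

\begin{coro}\label{cor:J}
Let $1/2\le\rho<1$, and set $\omega_1=\delta^{-1/2}$, $\omega_2=\delta^{-1}\log(1/\delta)$ and $\omega_d=\delta^{1-d}$ for $d\ge3$. For every $K$,
\[
c\delta^{-d/2}\le J\le C\omega_d.
\]
If $H$ is a union of $M$ simplices, then $J\le CM\delta^{-d/2}$. If $H$ is a ball, then $J\ge c\omega_d$. In particular, for $\eps\le c$, $N(\eps)$ is of order $\delta^{-d/2}\log^d(1/\eps)$ when $K$ is a box or a simplex. Its largest order over all compact $K$ is $\omega_d\log^d(1/\eps)$.
\end{coro}

At high accuracy, the lower bound extends to every method whose output lies in a fixed subspace. This includes the reduced basis method and the proper orthogonal decomposition, which may use the matrices freely.

\begin{proposition}\label{prop:width}
Let $K$ be convex, $1/2\le\rho<1$ and $0<\eps\le c\delta^{2d}$. There are an admissible family with $\Psi=I$ and a unit vector $y$ such that, for every subspace $V\subset\R^{\mathcal N}$,
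\[
\sup_{x\in K}\dist(A(x)^{-1}y,V)\le\eps/\delta\quad\Longrightarrow\quad\dim V\ge cJ\log^d(1/\eps).
\]
\end{proposition}

The last result gives the exact exponent for fixed $K$ and $\rho$, without convexity.

\begin{proposition}\label{prop:exact}
Let $K\subset\R^d$ be compact with positive Lebesgue measure, and let $0<\rho<1$. In the general case and in the SPD case, for the inverse and for the log-det,
\[
\lim_{N\to\infty}\frac{-\log E_N}{(d!\,N)^{1/d}}=\gamma:=\frac{2\pi}{\capa(K,D)^{1/d}}.
\]
\end{proposition}

On this scale, an error $\rho^m$ with $Q_{m,d}$ snapshots corresponds to the exponent $\log(1/\rho)$.

\begin{coro}\label{cor:gamma}
Consider the general case, with $0<\rho<1$ and any $d$.
\begin{itemize}
\item If $K$ is a simplex, then $\gamma=\arccosh(1/\rho)$, that is, $e^{-\gamma}=\rho/(1+\sqrt{1-\rho^2})$.
\item If $K$ is a box, then $\gamma\ge r>\log(1/\rho)$, where $r$ is such that the ellipse with semi-axes $\cosh r$ and $\sinh r$ has perimeter $4/\rho$.
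\end{itemize}
\end{coro}

The two corollaries are proved in Section~\ref{sec:ex}.

\subsection{Technical proofs}
\label{sec:proofs}

We first describe the ellipsoids $\mathcal E_a(t)=\{x\in\R^d:|x-a|_a\le t\}$. We then construct functions on which every small formula fails. The first result adapts the duality argument of Kiefer and Wolfowitz for optimal designs~\cite{KW}.

\begin{interm}\label{ir:eta}
Let $a\in H$. Then $\mathcal E_a(1/2)\subset\Omega$, and there is a real affine function $\eta_a$ such that
\begin{equation}\label{eq:eta}
\delta|x-a|_a^2\le\eta_a(x)\le\min\{2d/\delta,\ d(1+2|x-a|_a)\},\qquad x\in\Omega.
\end{equation}
\end{interm}

\begin{proof}
Let $\eta$ be any affine function that is nonnegative on $\Omega$. Since $a+\delta(H-H)\subset\Omega$, its oscillation on $H$ is at most $\eta(a)/\delta$. Hence $\eta\le(2+1/\delta)\eta(a)\le2\eta(a)/\delta$ on $\Omega$. If $X\in\Omega$ has mean $a$ and covariance $\Sigma_a$, then $\|\Sigma_a^{1/2}\nabla\eta\|_2^2\le\E\,\eta(X)^2\le2\eta(a)^2/\delta$. Therefore
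\[
|\eta(x)-\eta(a)|\le2\eta(a)|x-a|_a,\qquad x\in\R^d.
\]
Every such $\eta$ is thus nonnegative on $\mathcal E_a(1/2)$, and the inclusion follows by separation.

It remains to find an affine $\eta_a$ with $\eta_a\ge\delta|\cdot-a|_a^2$ on $\Omega$ and $\eta_a(a)=d$. For $x\in\Omega$, let $\phi(x)$ be the maximum of $\delta\,\E|X-a|_a^2$ over the random vectors $X\in\Omega$ with mean $x$. This function is concave, and $\phi(x)\ge\delta|x-a|_a^2$. If $X\in\Omega$ has mean $a$ and covariance $S$, the derivative of $\log\det((1-t)\Sigma_a+tS)$ at $t=0$ is nonpositive. This reads $\tr(\Sigma_a^{-1}S)\le d$, with equality for $S=\Sigma_a$. Thus $\phi(a)=d$, and we take for $\eta_a$ a supporting affine function of $\phi$ at the interior point $a$.
\end{proof}

The next result shows that the metric is slowly varying, in the spirit of H\"ormander~\cite[Section~18.4]{Hor}.

\begin{interm}\label{ir:geo}
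Let $a,x\in H$, $r=|x-a|_a$ and $q=4d+1$.
\begin{itemize}
\item[(a)] For all $v$, $|v|_a^2\le d(1+2r)|v|_x^2$ and $|v|_x\le C(1+r)|v|_a$.
\item[(b)] For $0<t\le1$, the set $H\cap\mathcal E_a(t)$ contains a translate of $\mathcal E_a(ct)$.
\item[(c)] A $t$-separated set has at most $C_tJ$ points, and a maximal one has at least $c_tJ$ points. The constants $c_t,C_t>0$ depend only on $d$ and $t$.
\item[(d)] If $Z$ is $1$-separated, then $\sum_{a'\in Z}(1+|x-a'|_{a'})^{-q}\le C$.
\end{itemize}
\end{interm}

\begin{proof}
(a) Let $X\in\Omega$ have mean $x$ and covariance $\Sigma_x$. By~\eqref{eq:eta},
\[
\tr(\Sigma_a^{-1}\Sigma_x)\le\delta\,\E|X-a|_a^2\le\eta_a(x)\le d(1+2r).
\]
Hence $\Sigma_x\preceq d(1+2r)\Sigma_a$, which is the first inequality. Exchanging $a$ and $x$ gives $|v|_x^2\le d(1+2r')|v|_a^2$, where $r'=|x-a|_x$. The choice $v=x-a$ shows that $r'\le\max(1,3dr^2)$, and the second inequality follows.

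(b) Place the origin at the centroid of $H$. The classical inclusion $-H\subset dH$ gives $\kappa\Omega\subset H$ for $\kappa=(1+(d+1)\delta)^{-1}$. Thus $H$ contains $\kappa\mathcal E_a(1/2)$, which is the translate of $\mathcal E_a(\kappa/2)$ centered at $\kappa a$. At the point $0$, \eqref{eq:eta} gives $|a|_a\le\sqrt{2d}/\delta$, so $|\kappa a-a|_a\le(d+1)\sqrt{2d}$. This translate therefore lies in $H\cap\mathcal E_a(C)$. It remains to contract it towards $a$ with ratio $t/C$.

(c) By (a), the ratio of the densities of $\sigma$ at $x$ and at $a$ lies between $c(1+r)^{-d}$ and $C(1+r)^d$. Together with (b), this gives
\begin{equation}\label{eq:vol}
c\min(t,1)^d\le\sigma(H\cap\mathcal E_a(t))\le C(1+t)^{2d},\qquad t>0.
\end{equation}
Let $Z$ be $t$-separated and $t'\le1$. If $H\cap\mathcal E_a(t')$ meets $H\cap\mathcal E_{a'}(t')$, two applications of (a) at a common point give $|a'-a|_a\le Ct'$. For $t'=c\min(t,1)$, the sets $H\cap\mathcal E_a(t')$, $a\in Z$, are therefore disjoint, and $\#Z\le C_tJ$.

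If $Z$ is maximal, then for each $x\in H$ some $a\in Z$ satisfies $|x-a|_a<t$ or $|x-a|_x<t$. In both cases, (a) gives
\begin{equation}\label{eq:cover}
|x-a|_a^2\le d(1+2|x-a|_a)\,t^2.
\end{equation}
The ellipsoids $\mathcal E_a(C_t)$, $a\in Z$, thus cover $H$, and~\eqref{eq:vol} gives $\#Z\ge c_tJ$.

(d) Let $L\ge1$. If $|x-a'|_{a'}\le L$, then $\mathcal E_{a'}(1)\subset\mathcal E_x(CL^2)$ by (a). By the disjointness above and~\eqref{eq:vol}, $Z$ has at most $CL^{4d}$ such points $a'$. Summing over dyadic values of $L$ proves the claim.
\end{proof}

Let $\mathcal W$ be the set of functions on $K$ of the form
\[
w=\frac{\delta}{2(1-b)},\qquad b\text{ complex affine},\quad\|b\|_K\le\rho_1:=1-\frac{3\delta}2.
\]
They satisfy $|w|\le1/3$. Suppose that $f$ is a finite sum $\sum_\nu c_\nu W_\nu$, where $c_\nu\in\C$ and $W_\nu$ is a product of $k_\nu\ge1$ elements of $\mathcal W$. We denote by $\|f\|_*$ the infimum of $\sum_\nu|c_\nu|2^{k_\nu}$ over all such representations. This quantity is subadditive and submultiplicative, and $\|f\|_K\le\|f\|_*$.

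\begin{interm}\label{ir:alg}
For every formula and every such $f$, $\|R[f]\|_K\le E(R)\|f\|_*$.
\end{interm}

\begin{proof}
It suffices to treat a product $W=w_1\cdots w_k$, with associated functions $b_1,\dots,b_k$. We use the usual bidiagonal realization of a product. For $|\zeta|\le1$, let $S_\zeta$ be the $k\times k$ matrix with ones on the superdiagonal, $\zeta$ in position $(k,1)$ and zeros elsewhere. The matrix
\[
B_\zeta={\rm diag}(b_1,\dots,b_k)+\tfrac\delta2S_\zeta
\]
has norm at most $\rho$ on $K$, and
\begin{equation}\label{eq:real}
\big((I-B_0)^{-1}\big)_{1,k}=\frac2\delta W,\qquad\det(I-B_\zeta)=(1-\zeta W)\prod_j(1-b_j).
\end{equation}
Identify $\C^k$ with $\R^{2k}$. This preserves norms, inverses and real linear combinations, and it replaces $\det$ by $|\det|^2$. The family $I-B_\zeta$ is then admissible, with $\Psi=I$ and $\mathcal N=2k$.

The first identity in~\eqref{eq:real} gives $\|R[W]\|_K\le E^{\rm inv}(R)/2$. The second one gives
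\[
W=-\frac1\pi\int_0^{2\pi}e^{-it}\log|\det(I-B_{e^{it}})|\,dt,
\]
so that $\|R[W]\|_K\le2kE^{\rm det}(R)\le2^kE^{\rm det}(R)$.
\end{proof}

Introduce the local coordinates $\xi_a(x)=(\delta\Sigma_a)^{-1/2}(x-a)$, with components $\xi_{a,1},\dots,\xi_{a,d}$. Thus $\|\xi_a(x)\|_2=|x-a|_a$.

\begin{interm}\label{ir:loc}
There are functions $g_a$, $a\in H$, with $|g_a|\le1$ on $K$ and $|g_a|\ge c$ on $K\cap\mathcal E_a(1)$, such that $\|g_a\|_*\le C$ and $\|g_a\xi_{a,j}\|_*\le C$ for all $j$. Moreover, if $a,x\in H$ and $|x-a|_a\ge1$, then
\begin{equation}\label{eq:decay}
\|g_ag_x\|_*\le C|x-a|_a^{-1/2}.
\end{equation}
\end{interm}

\begin{proof}
Put $\xi_{a,0}=0$ and, for $0\le j\le d$,
\[
\ell_j=1+\frac{\eta_a+i\xi_{a,j}}{9d},\qquad b_j=1-\frac{3\delta}2\ell_j=\rho_1-\frac\delta{6d}(\eta_a+i\xi_{a,j}).
\]
On $K$, \eqref{eq:eta} gives $\delta(\eta_a^2+\xi_{a,j}^2)\le3d\eta_a$. Since $\rho_1\ge1/4$,
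\[
|b_j|^2\le\rho_1^2-\frac{\rho_1\delta\eta_a}{3d}+\frac{\delta\eta_a}{12d}\le\rho_1^2.
\]
Hence $1/(3\ell_j)\in\mathcal W$ and $\|1/\ell_j\|_*\le6$. Define $g_a=\prod_{j=0}^d\ell_j^{-1}$. The pointwise bounds hold because $|\ell_j|\ge1$ on $K$ and $|\ell_j|\le2$ on $K\cap\mathcal E_a(1)$. The bounds on $\|g_a\|_*$ and $\|g_a\xi_{a,j}\|_*$ follow from submultiplicativity and the identity $i\xi_{a,j}=9d(\ell_j-\ell_0)$.

Let $r=|x-a|_a\ge1$ and $\phi(y)=\xi_a(x)\cdot\xi_a(y)/r^2$. Then $\|g_a\phi\|_*\le C/r$. Since $\phi(x)=1$, Intermediate result~\ref{ir:geo}(a) gives
\[
|1-\phi(y)|\le|y-x|_a/r\le\sqrt{3d/r}\,|y-x|_x,\qquad y\in\R^d.
\]
Thus $1-\phi$ is a linear combination of the $\xi_{x,j}$, with coefficients of modulus at most $\sqrt{3d/r}$. It follows that $\|g_x(1-\phi)\|_*\le Cr^{-1/2}$. Writing $g_ag_x=(g_a\phi)g_x+g_a\big(g_x(1-\phi)\big)$ proves~\eqref{eq:decay}.
\end{proof}

\begin{interm}\label{ir:space}
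Let $K$ be convex and $m\ge1$. There is a complex space $\mathcal F_m$ of continuous functions on $K$, of dimension $n$ with $cJQ_{m,d}\le n\le CJQ_{m,d}$, with the following properties. Every $h\in\mathcal F_m$ satisfies $\|h\|_*\le nC^m\|h\|_K$. If $h\ne0$, there is a function $f\ne0$ that vanishes wherever $h$ does and satisfies $\|f\|_*\le C^m\|f\|_K$.
\end{interm}

\begin{proof}
Let $Z$ be a maximal $T$-separated set, where $T\ge1$ is fixed below, and let $s=m+2q$. The space $\mathcal F_m$ consists of the functions
\[
h=\sum_{a\in Z}g_a^{s+m}P_a(\xi_a),
\]
where the $P_a$ are complex polynomials of degree at most $m$. Write $\|P\|_1$ for the sum of the moduli of the coefficients of $P$. By Intermediate result~\ref{ir:loc}, $\|g_a^mP(\xi_a)\|_*\le C^m\|P\|_1$.

Normalize a nonzero family $(P_a)$ so that $\max_a\|P_a\|_1=\|P_x\|_1=1$, with $x\in Z$. Set $f=g_x^sh=f_0+f_1$, where
\[
f_0=g_x^{2s+m}P_x(\xi_x),\qquad f_1=\sum_{a\ne x}(g_ag_x)^s\,g_a^mP_a(\xi_a).
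\]
Since $K=H$, Intermediate result~\ref{ir:geo}(b) shows that $\xi_x(K\cap\mathcal E_x(1))$ contains a cube of side $c$ inside $[-1,1]^d$. For $m+1$ equispaced nodes spanning an interval of length $c$ in $[-1,1]$, the norms $\|\cdot\|_1$ of the Lagrange polynomials sum to at most $(4m/c)^m/m!\le(4e/c)^m$. By tensor interpolation, $|P_x|\ge(c/4e)^{dm}$ somewhere on the cube. As $|g_x|\ge c$ on $K\cap\mathcal E_x(1)$, we get $\|f_0\|_K\ge c_0^m$.

On the other hand, \eqref{eq:decay} and Intermediate result~\ref{ir:geo}(d) give
\[
\|f_1\|_*\le C^mT^{-m/2}\sum_{a\ne x}|x-a|_a^{-q}\le(C_1T^{-1/2})^m.
\]
The constants $c_0\le1\le C_1$ depend on $d$ but not on $T$. Choose $T=(2C_1/c_0)^2$. Then
\[
\|h\|_K\ge\|f\|_K\ge c_0^m/2,\qquad\|f\|_*\le C^m,\qquad\|h\|_*\le\#Z\,C^m.
\]
In particular, the map $(P_a)\mapsto h$ is injective and $n=\#Z\,Q_{m,d}$. Intermediate result~\ref{ir:geo}(c) gives the bounds on $n$.
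\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
(i) The set $Z$ of Algorithm~1 has at most $CJ$ points. By~\eqref{eq:cover}, for each $x\in K$ there is $a\in Z$ such that $r=|x-a|_a$ satisfies $100r^2\le1+2r$. Hence $r\le1/8$, and Step~2 is possible. The formula has at most $CJ(m+1)^d$ nodes. By~\eqref{eq:inv} and~\eqref{eq:det}, its error is at most $\pi\theta_m\le C(3/4)^m$. A degree $m\le C\log(1/\eps)$ therefore suffices.

(ii) Consider a formula with fewer than $\dim\mathcal F_m$ nodes. Some nonzero $h\in\mathcal F_m$ vanishes at all of them, and so does the associated function $f$. Then $R[f]=f$, and Intermediate results~\ref{ir:alg} and~\ref{ir:space} give
\[
0<\|f\|_K\le E(R)\|f\|_*\le E(R)\,C_2^m\|f\|_K,
\]
where $C_2\ge2$ depends only on $d$. For $\eps\le C_2^{-2}$, take $m=\lfloor\log(1/\eps)/(2\log C_2)\rfloor\ge1$. Then $E(R)\ge\sqrt\eps>\eps$. Hence $N(\eps)\ge\dim\mathcal F_m\ge cJ\log^d(1/\eps)$.
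\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:width}}]
Lemma~\ref{lem:fek} provides points $x_1,\dots,x_n\in K$ and a Lagrange basis $h_1,\dots,h_n$ of $\mathcal F_m$ with $\|h_i\|_K\le2$. Write $h_i=\sum_\nu c_{i\nu}W_{i\nu}$, with $c_{i\nu}\ne0$ and $\sum_\nu|c_{i\nu}|\le\Lambda:=nC^m$. Let $A$ be the direct sum of the matrices $I-B_0$ of~\eqref{eq:real} associated with all the products $W_{i\nu}$. Viewed as a real family, it is admissible with $\Psi=I$.

Let $y$ have the entry $|c_{i\nu}|^{1/2}$ in the last position of the block $(i,\nu)$, and zeros elsewhere. Let $U$ be the matrix whose $i$-th row has the entry $c_{i\nu}|c_{i\nu}|^{-1/2}$ in the first position of each block $(i,\nu)$, and zeros elsewhere. The rows have disjoint supports, so
\[
\|y\|_2\le\sqrt{n\Lambda},\qquad\|U\|_2\le\sqrt\Lambda,\qquad UA(x)^{-1}y=\frac2\delta\,(h_i(x))_{1\le i\le n}.
\]
Suppose that $\dim V\le n/2$. The squared distances from the canonical basis vectors of $\C^n$ to the complex span of $UV$ sum to at least $n/2$. One of these distances is thus at least $1/\sqrt2$. For the corresponding index $j$,
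\[
\frac{\delta\,\dist(A(x_j)^{-1}y,V)}{\|y\|_2}\ge\frac1{\sqrt n\,\Lambda}\ge\delta^{3d/2}C_3^{-m},
\]
where $C_3\ge2$ depends only on $d$. The last step uses $J\le C\delta^{-d}$, which is proved independently in Section~\ref{sec:vol}.

Take $m=\lfloor\log(1/\eps)/(8\log C_3)\rfloor$. If $\eps\le C_3^{-8}\delta^{2d}$, then $m\ge1$ and the right-hand side is at least $\eps^{3/4}\eps^{1/8}>\eps$. Normalizing $y$ ends the proof, since $n/2\ge cJ\log^d(1/\eps)$.
\end{proof}

The proof of Proposition~\ref{prop:exact} uses three known results. A domain $G$ is \emph{strictly hyperconvex} if $G=\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion $\varrho:G'\to(-\infty,1)$ of a bounded domain $G'$. In (F1) and (F2), $G$ is such a domain, and $K\subset G$ is compact and not pluripolar. A subset of $\R^d$ of positive measure is not pluripolar.
\begin{itemize}
\item[(F1)] The Kolmogorov numbers and the Gelfand numbers of order $N$ of the restriction map $H^\infty(G)\to C(K)$ both equal
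\[
\exp\Big(-(2\pi+o(1))\big(d!\,N/\capa(K,G)\big)^{1/d}\Big).
\]
See~\cite[Theorem~1.1 and inequalities (4)--(5)]{BN}.
\item[(F2)] Let $u$ be the regularized relative extremal function of $K$ in $G$. The measure $(dd^cu)^d$ is carried by $K$ and has mass $\capa(K,G)$. Moreover, $(dd^c\,\cdot)^d$ is weakly continuous along uniformly bounded decreasing sequences of plurisubharmonic functions. These results are due to Bedford and Taylor, see~\cite[Chapters~3--4]{Kli}.
\item[(F3)] Let $U\subset\C^d$ be a smoothly bounded domain and let $s:\partial U\to\C^d$ be smooth. There is a finite complex measure $\nu$ on $\partial U$ such that
\[
f(z)=\int_{\partial U}\frac{f(\zeta)\,d\nu(\zeta)}{(s(\zeta)\cdot(\zeta-z))^d}
\]
for every $f$ holomorphic near $\overline U$ and every $z\in U$ for which the denominator has no zero on $\partial U$. This is the Cauchy--Fantappi\`e--Leray formula, see~\cite[Chapter~IV]{Ran}.
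\end{itemize}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
In this proof, constants may depend on $K$, $\rho$ and the auxiliary numbers $\beta,\tau$. They do not depend on $N$, on the formula or on the matrices.

\emph{Step 1: an exhaustion of $D$.} For $0<\beta<\delta$, let $\mathcal B_\beta$ be the convex set of sums $b+b'$, with $b\in\mathcal B$ and $b'$ complex affine, $\|b'\|_K\le\beta$. Let $D_\beta\supset H$ be the set of points at which no element of $\mathcal B_\beta$ equals $1$. Then $D_\beta=\{z\in D:\psi(z)<1/\beta\}$, where
\[
\psi(z)=\max\left\{\frac{|b'(z)|}{|1-b(z)|}:\ b\in\mathcal B,\ b'\text{ complex affine},\ \|b'\|_K\le1\right\}.
\]
The function $\psi$ is continuous and plurisubharmonic on $D$. The choices $b=0$ and $b'=1$ show that the sets $\{\psi\le t\}$ are compact.

Fix $x_0\in K$. If $b\in\mathcal B_\beta$ equals $1$ at $x_0+t(z-x_0)$, with $0\le t\le1$, then $tb+(1-t)b(x_0)\in\mathcal B_\beta$ equals $1$ at $z$. Thus $D_\beta$ is star-shaped about $x_0$. It is strictly hyperconvex, with $G'=D_{\beta/2}$ and $\varrho=\beta\psi-1$.

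As $\beta\downarrow0$, the relative extremal functions of $K$ in $D_\beta$ decrease to a plurisubharmonic function $u:D\to[-1,0]$. By (F2), $\capa(K,D_\beta)$ tends to $\int_K(dd^cu)^d\le\capa(K,D)$. Since $\capa(K,D_\beta)\ge\capa(K,D)$, the numbers $\gamma_\beta=2\pi\capa(K,D_\beta)^{-1/d}$ increase to $\gamma$.

\emph{Step 2: upper bound on $E_N$.} For a complex unit vector $v$, the function $v^*Bv$ belongs to $\mathcal B$. Hence $|v^*(I-B(z))v|>\beta$ and $\|(I-B(z))^{-1}\|_2\le1/\beta$ on $D_\beta$. The function $\mathcal N^{-1}\log\det(I-B)$, which is real on $H$, extends holomorphically to $D_\beta$. Its gradient is bounded by a constant, and so is its value at $x_0$. This function and the functions $v^T(I-B)^{-1}v'$, for real unit vectors $v,v'$, therefore lie in a fixed ball of $H^\infty(D_\beta)$.

By (F1), a complex subspace of $C(K)$ of dimension less than $N$ approximates this ball within $\exp(-(\gamma_\beta+o(1))(d!\,N)^{1/d})$. Add the constants to the subspace and apply Lemma~\ref{lem:fek}. Then replace the weights by their real parts. They still sum to $1$, and the error on real functions does not increase. Letting $\beta\to0$ shows that the lower limit in the statement is at least $\gamma$.

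\emph{Step 3: stabilization of an arbitrary formula.} Let $R$ have size at most $N$ and error $E(R)\le\eps$. Put $\varphi(t)=1/(1-t)$ for the inverse and $\varphi(t)=\log(1-t)$ for the log-det. Test the formula on $A=1-b$, $b\in\mathcal B$, viewed as a real $2\times2$ matrix in the general case. For $f_b=\re\varphi(b)$, this gives $\|R[f_b]\|_K\le\eps/\delta$.

The functions $f_b-R[f_b]$ are bounded and span a real space of dimension at most $N$. Applied to this space, Lemma~\ref{lem:fek} yields a formula $R'$ of size at most $N$, with weights bounded by $2$, such that $\|R'[f_b]\|_K\le CN\eps$ for all $b\in\mathcal B$.

\emph{Step 4: the error stays small near $\mathcal B$.} Fix $x\in K$, $\tau_0=\frac12\log(1/\rho)$ and $0<\tau<\tau_0$. The function $F(b)=R'[\varphi(b)](x)$ is holomorphic on the set of complex affine $b$ with $\|b\|_K<1$. It satisfies $|F|\le CN$ for $\|b\|_K\le\sqrt\rho$, and $|\re F|\le CN\eps$ on $\mathcal B$.

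In the SPD case, $F$ is real on $\mathcal B$, so $|F|\le CN\eps$ there. In the general case, $F(0)$ is real, and the Borel--Carath\'eodory inequality for $t\mapsto F(tb)$ gives $|F|\le CN\eps$ on $e^{-\tau/2}\mathcal B$.

Choose $\beta>0$ so small that
\[
\rho+4\beta\le\rho e^{\tau/2},\qquad\frac{\rho+4\beta}{\cosh\tau}+\frac{4\beta}{\sinh\tau}\le\rho.
\]
Let $b\in\mathcal B_{4\beta}$, and write $b=b'+ib''$, where $b'$ and $b''$ have real coefficients. For $t\in\C$, set
\[
b_t=e^{-\tau-it}b\quad\text{(general case)},\qquad
b_t=\frac{\cos t}{\cosh\tau}\,b'+\frac{\sin t}{\sinh\tau}\,b''\quad\text{(SPD case)}.
\]
Then $b_{i\tau}=b$, and $|F(b_t)|\le CN\eps$ for real $t$. Moreover, $\|b_t\|_K\le\rho e^{\im t}\le\sqrt\rho$ for $0\le\im t\le\tau_0$. The three lines theorem gives $|F(b)|\le CN\eps^{1-\tau/\tau_0}$.

Now let $b\in\mathcal B_{3\beta}$, and apply Cauchy's inequality to $t\mapsto F(b+t)$ on $|t|\le\beta$. We use the derivative of order $d-1$ for the inverse and of order $d$ for the log-det. This yields
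\begin{equation}\label{eq:kernel}
\|R'[(1-b)^{-d}]\|_K\le CN\eps^{1-\tau/\tau_0},\qquad b\in\mathcal B_{3\beta}.
\end{equation}

\emph{Step 5: lower bound on $E_N$.} Choose a smoothly bounded domain $U$ with $\overline{D_{2\beta}}\subset U$ and $\overline U\subset D_\beta$. For each $\zeta_0\in\partial U$, some $b\in\mathcal B_{2\beta}$ equals $1$ at $\zeta_0$. For $\zeta$ near $\zeta_0$, the function $b+1-b(\zeta)$ belongs to $\mathcal B_{3\beta}$ and equals $1$ at $\zeta$. Since $\mathcal B_{3\beta}$ is convex, a partition of unity gives a smooth map $\zeta\mapsto b^\zeta\in\mathcal B_{3\beta}$ on $\partial U$ with $b^\zeta(\zeta)=1$.

Thus $1-b^\zeta(z)=\nabla b^\zeta\cdot(\zeta-z)$, which does not vanish for $z\in K$. By (F3) and~\eqref{eq:kernel},
\[
\|R'[f]\|_K\le CN\eps^{1-\tau/\tau_0}\sup_{D_\beta}|f|,\qquad f\in H^\infty(D_\beta).
\]
The functions that vanish at the nodes of $R'$ form a closed subspace of codimension at most $N$, on which $R'[f]=f$. Taking the infimum over $R$, we see that the Gelfand number of order $N+1$ is at most $CNE_N^{1-\tau/\tau_0}$. By (F1), the upper limit in the statement is at most $\gamma_\beta/(1-\tau/\tau_0)\le\gamma/(1-\tau/\tau_0)$. Letting $\tau\to0$ ends the proof.
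\end{proof}

\subsection{Comments}
\label{sec:comments}

The upper bounds are uniform on $\mathcal P$, so they imply mean square bounds of the kind considered in~\cite{CACR}. They contain no unknown factor depending on the nodes. They concern the nodes of Lemma~\ref{lem:fek}, and we make no claim about the unmodified greedy EIM.

The lower bounds concern the uniform norm and the worst case over matrices of all sizes. A particular family may be much easier. The families used in Propositions~\ref{prop:main}(ii) and~\ref{prop:width} are not symmetric, and these two bounds are not claimed in the SPD case. Their constants depend on $d$ and have not been optimized. Proposition~\ref{prop:exact} has no unspecified constant, but the formulas that attain it come from the subspaces in (F1), not from Algorithm~1.

Unlike the method of~\cite{CACR}, Algorithm~1 needs a bound $\rho$. This can be avoided at a logarithmic cost. Given a budget $N$, construct the cells for each $\delta=2^{-j}$, $j\ge1$. Let $\mathcal V_j$ be the space of piecewise polynomials of the largest degree $m$ with $\#Z\,Q_{m,d}\le N/(2j^2)$, or $\{0\}$ if there is no such degree. The sum of these spaces has dimension at most $N$, and Lemma~\ref{lem:fek} turns it into a single formula. By the Taylor estimates of Sections~\ref{sec:powers} and~\ref{sec:algo}, its error is at most $CN\exp\big(-c(N/(j^2J))^{1/d}\big)$, simultaneously for all $\delta=2^{-j}$ whose volume $J$ satisfies $Cj^2J\le N$.

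\section{Examples}
\label{sec:ex}

\subsection{Volumes of general sets, balls and polytopes}
\label{sec:vol}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:J}}]
By John's theorem and affine invariance, we may assume that $H$ lies between the balls of radii $1$ and $d$ centered at $0$. Then $\Sigma_x\preceq4d^2I$, so $J\ge c\delta^{-d/2}$.

Let $x\in(1-s)\partial H$, with $0\le s<1$, and put $t=(s+\delta)/(1+\delta)$. Then $x=(1-t)y$ with $y\in(1+\delta)H\subset\Omega$. Let $X$ equal $y$ with probability $1-t$, and be uniform on the unit sphere otherwise. It has mean $x$ and covariance at least $(t/d)I$. Hence $\det\Sigma_x\ge(t/d)^d$, and
\begin{equation}\label{eq:Jup}
J\le C\delta^{-d/2}\int_0^1(s+\delta)^{-d/2}\,ds.
\end{equation}
The right-hand side is of order $\omega_d$, and $\omega_d\le\delta^{-d}$.

For the unit ball, $\tr\Sigma_x\le(1+2\delta)^2-(1-s)^2\le6(s+\delta)$. Thus $\det\Sigma_x\le C(s+\delta)^d$. Integrating over $0\le s\le1/2$ reverses~\eqref{eq:Jup} up to a constant.

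Finally, let $S\subset H$ be a $d$-simplex, with barycentric coordinates $p_0,\dots,p_d$. For $x\in S$, the law giving mass $p_j(x)$ to the $j$-th vertex has mean $x$. Its covariance has determinant $(d!\,|S|)^2\prod_jp_j(x)$. Dirichlet's integral then gives
\[
\sigma(S)\le\delta^{-d/2}\,\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}.
\]
Summing over the simplices proves the bound for polytopes. The statements on $N(\eps)$ follow from Proposition~\ref{prop:main}.
\end{proof}

\subsection{Exponents of simplices and boxes}

Let $V_K$ be the pluricomplex Green function with pole at infinity of a convex body $K\subset\R^d$. We use the following facts from~\cite[Chapter~5]{Kli}. First, $\capa(K,\{V_K<r\})=(2\pi/r)^d$ for $r>0$. Second, for a simplex, Baran's formula gives $V_K(z)=\arccosh\sum_j|p_j(z)|$. Third, for $K=[-1,1]^d$, the set $\{V_K<r\}$ is the interior of $\Gamma_r^d$. Here $\Gamma_r\subset\C$ is the filled ellipse with foci $\pm1$ and semi-axes $\cosh r$ and $\sinh r$.

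\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gamma}}]
For a simplex, $\mathcal B$ consists of the functions $\sum_jw_jp_j$ with $|w_j|\le\rho$. Therefore
\[
D=\Big\{z:\ \rho\sum_j|p_j(z)|<1\Big\}=\{V_K<\arccosh(1/\rho)\},
\]
which gives the value of $\gamma$.

For $K=[-1,1]^d$, let $b(z)=w_0+\sum_jw_jz_j$ belong to $\mathcal B$. For $|u|=1$, we have $\sum_{j=0}^d|\re(w_ju)|=\|\re(ub)\|_K\le\rho$. The total variation of $\re(w\zeta)$ along $\partial\Gamma_r$ is four times its maximum on $\Gamma_r$. Let $u$ denote the unit tangent of $\partial\Gamma_r$. Since $1\in\Gamma_r$, every $z\in\Gamma_r^d$ satisfies
\[
\re b(z)\le\sum_{j=0}^d\frac14\int_{\partial\Gamma_r}|\re(w_ju)|\,ds\le\frac\rho4\,{\rm length}(\partial\Gamma_r)=1.
\]
The inequality is strict in the interior of $\Gamma_r^d$, because $b$ is either an open map or a constant of modulus at most $\rho$. Hence $\{V_K<r\}\subset D$ and $\gamma\ge r$. Finally, the perimeter is less than $4(\cosh r+\sinh r)=4e^r$, so $r>\log(1/\rho)$.
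\end{proof}

\subsection{Global polynomial weights on a ball}

On a ball, the gain requires a new formula: a finer analysis of the formula of~\cite{CACR} cannot provide it. Let $K$ be the unit ball, $d\ge2$, and let the weights be polynomials of degree at most $m$. Take $A=1-\rho(x_1+ix_2)$, viewed as a real $2\times2$ matrix. On the circle $x_1+ix_2=e^{it}$, the formula returns a trigonometric polynomial $P$ of degree at most $m$. Expanding in Fourier series gives
\[
\frac1{2\pi}\int_0^{2\pi}\Big(\frac1{1-\rho e^{it}}-P(t)\Big)\frac{(1-\rho^2)e^{-i(m+1)t}}{(1-\rho e^{-it})^2}\,dt=\frac{\rho^{m+1}}{1-\rho^2}.
\]
The second factor of the integrand has mean modulus $1$, so $E^{\rm inv}(R)\ge\rho^{m+1}/2$. For $\eps\le1/4$, interpolation by all the polynomials of degree at most $m$ thus needs $Q_{m,d}\ge c(\delta^{-1}\log(1/\eps))^d$ snapshots, whatever the nodes. Algorithm~1 needs at most $C\omega_d\log^d(1/\eps)$.

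\section*{Conclusion}

Under a uniform contraction bound $\rho\in[1/2,1)$, and for a convex set of coefficients, the volume $J$ determines the worst-case number of snapshots needed for a small error on the inverse or the log-det, up to factors depending on $d$. A local interpolation formula attains this number without access to the matrices. At high accuracy, no method based on a fixed subspace has a better worst-case order. For every compact set of positive measure, the optimal exponent is given by a capacity, for general and for SPD families.

\end{document}
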